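# Follow the Winner: A Short Proof of Exact Keyframe Selection in $\mathcal O(KN)$ Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Keyframe selection chooses $K$ of $N$ scored video frames so as to balance relevance against temporal coverage. Huang et al. (2026) proved that their objective can be maximized exactly in $\mathcal O(KN)$ time. Their proof, like the classical proofs for related dynamic programs, shows that a data structure represents an upper envelope throughout the computation. We give a proof that needs no envelope. We fix one query and follow its best predecessor through a stack scan. Two inequalities show that this predecessor stays on the stack and that everything above it is popped. The argument is self-contained and handles ties and all nonnegative coverage weights at once. It also verifies the original algorithm of Huang et al. without modification.

## 1 Introduction

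A model that answers questions about a long video can inspect only a few of its frames. FORTE (Huang et al., 2026) picks these frames by maximizing a sum of relevance scores and logarithmic gap rewards. Its main theoretical result, Theorem 3 of that paper, says that a dynamic program finds an optimal selection in $\mathcal O(KN)$ time and storage.

The recurrence is routine, and the difficulty is to evaluate each layer in linear time. The original proof turns predecessors into lines, filters them so that their slopes increase, and maintains their upper envelope in a double-ended queue. It justifies three deletion rules and treats a zero coverage weight separately. Classical methods can avoid some of these steps, but they still rest on a description of the whole envelope after every update.

However, the theorem asks only that each query find its own best predecessor. We therefore analyze that one predecessor and make no claim about the quality of any other.

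This note makes two contributions:

- We prove the theorem at full strength with a seven-line stack scan. Its correctness takes two short paragraphs and uses no envelope, convexity, or matrix-searching result.
- We apply the same argument to the published FORTE algorithm, so the theorem is also recovered in its literal form.

## 2 Related Work

### 2.1 Matrix Searching

The selection problem is a shortest-path problem with a prescribed number of edges and Monge weights. The bound $\mathcal O(KN)$ therefore also follows from the recursive SMAWK algorithm (Aggarwal et al., 1987). A recent algorithm of Chi and Lian (2026), which builds on SMAWK, gives $\mathcal O(N\log(K+2))$. Deriving the theorem from either result leaves the main work inside the citation, and we use neither.

### 2.2 Elimination Methods

**Envelope scans.** Hirschberg and Larmore (1987) and Galil and Giancarlo (1989) evaluate such recurrences in linear time when the crossing of two candidates can be computed in constant time. Meijster et al. (2000) and Felzenszwalb and Huttenlocher (2012) build an envelope on a stack in one pass and read it in another. Emmerich (2026) uses an envelope stack for a different subset-selection problem, and Volz et al. (2023, Section S4.1) write out an inductive correctness proof for envelopes of lines. The two-pass scan is the simplest earlier route that we know. Our Algorithm 1 is a variant of it, and we do not claim the algorithmic idea.

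**Finding a celebrity.** In the folklore celebrity problem (see Manber, 1989), one candidate wins against every other and so survives any sequence of pairwise eliminations. Our analysis borrows this idea. In contrast to the envelope analyses, it uses only comparisons that involve the eventual winner.

## 3 Method

### 3.1 Problem Formulation and Overview

The input consists of a duration $T>0$, timestamps $0\le t_1<\dots<t_N\le T$, real scores $r_1,\dots,r_N$, a budget $1\le K\le N$, and a weight $\beta\ge0$. Put $\tau=T/(K+1)$ and $f(g)=\beta\log(1+g/\tau)$. The value of a selection $S=\{i_1<\dots<i_K\}$ is

$$
F(S)=\sum_{k=1}^K r_{i_k}+f(t_{i_1})+\sum_{k=2}^K f(t_{i_k}-t_{i_{k-1}})+f(T-t_{i_K}).
$$

As in Huang et al., real arithmetic, comparisons, $\exp$, and $\log$ have unit cost.

**Recurrence.** We use their dynamic program. Let $D[m,i]$ be the largest value of an $m$-frame selection whose last index is $i$, with the term $f(T-t_i)$ omitted. For $m\ge2$, such a selection is an arbitrary $(m-1)$-frame selection ending at some $j<i$, followed by $i$. Hence

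$$
D[1,i]=r_i+f(t_i),\qquad
D[m,i]=r_i+\max_{m-1\le j<i}\bigl(D[m-1,j]+f(t_i-t_j)\bigr)\quad(2\le m\le i\le N). \tag{1}
$$

Call a maximizing $j$ a *best predecessor* of $i$, and store one as $P[m,i]$. To obtain an optimal selection, choose $i\ge K$ maximizing $D[K,i]+f(T-t_i)$ and follow $P$ backwards.

It remains to find the best predecessors in a layer $m\in\{2,\dots,K\}$ in $\mathcal O(N)$ time. Fix $m$, and let all frame indices range over $\{m-1,\dots,N\}$. Write $d_j=D[m-1,j]$ and $V_j(x)=d_j+f(x-t_j)$ for $x\ge t_j$.

### 3.2 Crossing Thresholds

For $p<q$, we ask when $q$ becomes both available and strictly better than $p$. This happens after the time

$$
c(p,q)=\max\{t_q,\,X(p,q)\},\qquad
X(p,q)=\begin{cases}
t_q-\tau+\dfrac{t_q-t_p}{\exp((d_q-d_p)/\beta)-1}, & d_q>d_p,\\[2mm]
+\infty, & d_q\le d_p,
\end{cases} \tag{2}
$$

where the fraction is read as $0$ if $\beta=0$. We need only one property of these thresholds.

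**Lemma 1 (Winner inequalities).** *If $w$ is the smallest best predecessor of $i$, then*

$$
c(p,w)<t_i\quad\text{for all }p<w,\qquad\qquad t_i\le c(w,q)\quad\text{for all }q>w.
$$

### 3.3 Global Keyframe Optimization

The scan keeps a stack of indices, each carrying a label. In the pseudocode, $(q,e)$ always denotes the index and label **currently on top**.

**Algorithm 1: Evaluation of layer $m$.**

```
1  start with the single entry (N, +∞)
2  for p = N−1, N−2, ..., m−1:
3      while e < c(p,q): pop
4      push (p, c(p,q))
5  for i = m, m+1, ..., N:
6      while e < t_i: pop
7      P[m,i] ← q;  D[m,i] ← r_i + V_q(t_i)
```

Both tests are strict, so the entry $(N,+\infty)$ is never popped and the stack is never empty.

**Theorem 2 (Global optimality and complexity; Huang et al., 2026, Theorem 3).** *For every input with $1\le K\le N$ and $\beta\ge0$, each of the following returns a global maximizer of $F$ over all $K$-frame selections:*

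*(a) the dynamic program (1), with its layers evaluated by Algorithm 1;*

*(b) the original FORTE algorithm.*

*Each takes $\mathcal O(KN)$ time and $\mathcal O(KN)$ storage, including backtracking indices.*

Appendix A contains the proofs.

## 4 Comparison with Earlier Proofs

**Steps removed.** All three proofs in Table 1 use the recurrence, a formula for pairwise crossings, the order of the stored thresholds, and a count of pushes and pops. The table lists what they need in addition.

*Table 1: Additional proof steps. The middle column is the classical two-pass method, adapted to this problem using the thresholds (2).*

| Step | Huang et al. | Two-pass envelope | Theorem 2(a) |
|---|:-:|:-:|:-:|
| Transform predecessors into lines | yes | no | no |
| Filter predecessors to order the slopes | yes | no | no |
| Give a separate algorithm for $\beta=0$ | yes | no | no |
| Show that each deleted candidate is dominated | yes | yes | no |
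| Show that every update maintains the envelope | yes | yes | no |

The first three savings come from the thresholds and the two-pass layout. The last two come from following the winner, which replaces both steps with the observation that one fixed label fails every pop test up to its query.

**Weaker assumptions.** The envelope invariant is not hidden in our argument. The analysis of the scan applies to an arbitrary table $c$ and any $w$ satisfying the inequalities of Lemma 1, even if no envelope exists.

For example, say that $q$ beats $p<q$ at time $x$ if $x>c(p,q)$, and that $p$ beats $q$ otherwise. Take $c(1,2)=c(2,3)=0$, $c(1,3)=1$, and $c(0,q)=+\infty$ for $q=1,2,3$. At $x=1/2$, the indices $1,2,3$ beat one another cyclically. Once the scan has processed them, there is no best candidate so far, and the envelope invariant cannot be stated. Our argument still shows that the scan returns the winner $0$.

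## 5 Conclusion

Exact keyframe selection in $\mathcal O(KN)$ time follows from one identity for the gap reward and from the history of one stack entry. The bounds are those of Huang et al., and the scan is classical. The simplification is that its correctness can be proved one query at a time, without describing the envelope.

## Appendix A: Selection Guarantees

Sections A.1 and A.2 give the complete proof for the stack scan. Section A.3 is needed only for the statement about the original algorithm.

### A.1 Winner Inequalities

*Proof of Lemma 1.* For $p<q$ and $x>t_q$,

$$
V_q(x)-V_p(x)=d_q-d_p-\beta\log\Bigl(1+\frac{t_q-t_p}{\tau+x-t_q}\Bigr). \tag{3}
$$

If $d_q\le d_p$, this is never positive. If $d_q>d_p$, it has the sign of $x-X(p,q)$. For $\beta>0$ this follows by solving for $x$, and for $\beta=0$ both quantities are positive. Therefore

$$
c(p,q)<t_i\iff q<i\ \text{ and }\ V_q(t_i)>V_p(t_i).
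$$

The smallest best predecessor $w$ satisfies $w<i$ and is strictly better at $t_i$ than every $p<w$. No $q$ with $w<q<i$ is strictly better than $w$. These are the two claims. ∎

### A.2 The Stack Scan

*Proof of Theorem 2(a).* Fix $i\in\{m,\dots,N\}$, and let $w$ be its smallest best predecessor. We show that line 7 sets $P[m,i]=w$.

**The winner stays.** Since $w<N$, line 4 pushes $w$ with a label $c(w,q)$, which is at least $t_i$ by Lemma 1. Until query $i$ is answered, this label is tested only against numbers $c(p,w)$ with $p<w$ (line 3) and $t_h$ with $h\le i$ (line 6). None of these exceeds $t_i$, so $w$ is not popped.

**Everything above it goes.** An entry pushed directly onto $w$ has label $c(p,w)<t_i$ by Lemma 1. By the stopping condition in line 3, no label exceeds the one beneath it. Thus all entries above $w$ have labels less than $t_i$. At query $i$, line 6 pops those that remain and stops at $w$.

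**Cost.** A layer has at most $N$ pushes, hence at most $N$ pops. Every while-test either causes a pop or ends one of at most $2N$ while-loops, so the layer takes $\mathcal O(N)$ time. The first layer, the final maximization, and backtracking also take $\mathcal O(N)$ time. The total is $\mathcal O(KN)$, the tables $D$ and $P$ and the stack occupy $\mathcal O(KN)$ storage, and the output is optimal by (1). ∎

### A.3 The Original Algorithm

For $\beta=0$, the FORTE algorithm returns the $K$ highest-scoring frames. For $\beta>0$, it evaluates each layer of (1) with an initially empty double-ended queue $H$. For $i=m,\dots,N$, it sets $j=i-1$ and performs three steps:

1. Skip this step unless $d_j>d_p$ for all $p<j$. While $H$ ends in two entries $p,q$ with $X(p,q)\ge X(q,j)$, remove $q$. Then append $j$.
2. While $H$ begins with two entries $p,q$ with $V_q(t_i)\ge V_p(t_i)$, remove $p$.
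3. Take the first entry of $H$ as $P[m,i]$.

The formula for $X$ in Huang et al. agrees with (2), because $1/(1-e^{-\delta})=1+1/(e^{\delta}-1)$.

*Proof of Theorem 2(b).* For $\beta=0$, the output is clearly optimal, and $K$ scans of the pool find it. Let $\beta>0$. Appended indices have strictly increasing values $d_j$, so by the sign of (3), the test in step 2 reads $X(p,q)\le t_i$.

Fix $i$, and now let $w$ be its *largest* best predecessor. By (3), $V_w(t_i)\ge V_p(t_i)$ forces $d_w>d_p$ for every $p<w$. Hence $w$ is appended in iteration $w+1\le i$. For appended indices $p$ and $q$, the sign of (3) gives

$$
X(p,w)\le t_i\quad\text{if }p<w,\qquad\qquad t_i<X(w,q)\quad\text{if }w<q<i.
$$

These inequalities prevent steps 1 and 2 from removing $w$ in any iteration up to and including $i$. By the stopping condition in step 1, the values of $X$ on consecutive pairs increase along $H$. Every consecutive pair up to $w$ therefore has $X\le t_i$, so step 2 of iteration $i$ removes everything before $w$. Thus $P[m,i]=w$.

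Each index is appended at most once per layer, and the costs are counted as in Section A.2. ∎
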